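# NONEXISTENCE OF TRAJECTORIES FOR CONTINUOUS REGULARIZATION OF MONOTONE PROBLEMS IN $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative regularization of a monotone operator $A$ in a Banach space is the Euler scheme for the equation $(Ju)'+Au+\alpha(t)Ju=f$, where $J$ is a duality mapping. We prove that in $L^p(0,1)$, $1<p<\infty$, $p\neq2$, this equation can be unsolvable. For every nonzero initial point there is a convex Lipschitz functional, attaining its minimum, such that the equation with its gradient as $A$ and $f=0$ has no solution on any time interval, for any bounded measurable $\alpha$. For $p>2$ the functional is infinitely differentiable. For $p<2$ its gradient is Hölder continuous of every order below one, and the order one is impossible. For a $\sigma$-finite measure $\mu$ and continuous $\alpha\ge0$, the equation is solvable in $L^p(\mu)$ for all bounded, everywhere defined, maximal monotone operators and all data if and only if $p=2$ or $\mu$ is purely atomic. In $L^p(0,1)$, $p\ne2$, absolutely continuous trajectories can also be excluded with $A=0$, by a convex set of constraints moving in a Lipschitz way.

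*Mathematics Subject Classification.* 47H05, 47J35, 34G20, 49J40, 65J20.

*Key words and phrases.* Monotone operators, duality mappings, continuous and iterative regularization, doubly nonlinear equations, mirror descent, moving convex sets, nonexistence.

## 1. Introduction and previous results

Let $B$ be a real Banach space such that $B$ and its dual $B^*$ are uniformly convex. Fix $s\in(1,\infty)$ and put $s'=s/(s-1)$. The duality mapping $J:B\to B^*$ is defined by

$$\langle Ju,u\rangle=\|u\|^s,\qquad \|Ju\|_*=\|u\|^{s-1}.$$

It is a homeomorphism, and it is called normalized if $s=2$. For $B=L^p$ we write $q=p/(p-1)$ and $\beta(t)=|t|^{q-2}t$, so that

$$J^{-1}\xi=\|\xi\|_q^{\,s'-q}\beta(\xi)\qquad(\xi\ne0).\tag{1}$$

An operator $A$ from $B$ to $B^*$ is monotone if $\langle y_1-y_2,u_1-u_2\rangle\ge0$ whenever $y_i\in Au_i$. It is bounded if the images of bounded sets are bounded.

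To solve an unstable equation $Ax=f$ with such an operator, Alber [2] used the iterative regularization method

$$Jx_{n+1}=Jx_n-\varepsilon_n(Ax_n+\alpha_nJx_n-f).\tag{2}$$

Alber, Kartsatos and Litsyn [4] extended it to variational inequalities on approximately given sets and proved its strong convergence. They trace the method back to continuous regularization in Hilbert spaces [1], of which it is the Euler scheme. In a Banach space the corresponding Cauchy problem is

$$\frac{d}{dt}Ju(t)+Au(t)+\alpha(t)Ju(t)\ni f,\qquad u(0)=u_0.\tag{3}$$

For continuous methods of this kind see [3] and [5, Chapter 6]. When $\alpha=0$ and $A$ is a gradient, (3) is the mirror descent flow of Nemirovsky and Yudin [19]. It is also the basic example of a doubly nonlinear evolution equation.

By a *solution* of (3) on $[0,T]$ we mean a function $u$ with $u(0)=u_0$ such that $Ju$ is absolutely continuous and the inclusion holds almost everywhere.

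In infinite dimensions, continuity of the right-hand side does not imply that a differential equation has a solution (Dieudonné [12], Godunov [13]). Monotonicity is the classical remedy. Existence is known in the following situations.

1. The space is a Hilbert space and $J=I$ (Browder [9], Kōmura [17], Brézis [8]). The analogous equation $u'+Au=f$ with a continuous *accretive* operator $A:B\to B$ is solvable in every Banach space (Martin [18]).
2. The equation has some compactness, typically because the operator under the time derivative acts through a compact embedding (Grange and Mignot [14], DiBenedetto and Showalter [11], Alt and Luckhaus [6]). A duality mapping of an infinite-dimensional space is not compact.
3. The equation for $Ju$ has a Lipschitz right-hand side, so that Picard's theorem applies. The dual gradient flow of Jin and Wang [16] is treated in this way.

Two questions are left by these results.

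1. Is (3) solvable in the spaces for which (2) was designed, in particular in $L^p$ and in Sobolev spaces? The a priori estimates of the Hilbert theory remain available there.
2. Is it solvable when the only nontrivial datum is a moving convex set of constraints? In Hilbert spaces this is Moreau's theorem on the sweeping process [20]. For results in Banach spaces under additional assumptions see [7].

We answer both questions in the negative. To our knowledge, no example of nonexistence for (3) with a bounded continuous monotone operator was known. The following features distinguish our example from those of Dieudonné and Godunov.

1. The operator does not depend on time, and it is the gradient of a convex functional which has minimizers.
2. The functional is infinitely differentiable for $p>2$. For $p<2$ its regularity is the best possible in the Hölder scale.
3. The example depends on the space itself and not on its moduli of convexity and smoothness. The spaces $L^p(0,1)$ and $\ell^p$ have the same moduli, and in $\ell^p$ solutions exist.

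## 2. Main results

**Theorem 1.** *Assume that*

1. *$1<p<\infty$ and $p\neq2$;*
2. *$B$ contains a subspace $Y$ which is isometric to $L^p(0,1)$ and is the range of a projection of norm one (for instance, $B=Y=L^p(0,1)$);*
3. *$u_0\in Y$ and $u_0\ne0$.*

*Then there is a convex, Lipschitz, Fréchet differentiable functional $\Phi:B\to\mathbb R$ with $\min\Phi=0<\Phi(u_0)$ and the following properties.*

(a) *If $p>2$, then $\Phi\in C^\infty$, and each derivative of order $n\geq1$ is bounded on $B$. If $p<2$, then $\Phi'$ is Hölder continuous on $B$ of every order $\nu<1$.*

(b) *For every $T>0$ and every $\alpha\in L^\infty(0,T)$, problem (3) with $A=\Phi'$ and $f=0$ has no solution on $[0,T]$.*

Assumption 2 also holds in $W^{1,p}_0(\mathcal D)$ with the norm $\|\nabla u\|_p$, where $\mathcal D$ is a bounded domain. Fix two concentric balls compactly contained in $\mathcal D$. Let $Y$ consist of the radial functions which are constant in the smaller ball and vanish outside the larger one. The projection takes the spherical mean of the radial derivative between the two spheres. Here $J=-\Delta_p$ if $s=p$.

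**Theorem 2.** *Let $B=\ell^p(\Gamma)$, where $1<p<\infty$ and $\Gamma$ is any set. Let $A$ be a bounded maximal monotone operator defined on all of $B$, and let $\alpha\geq0$ be continuous on $[0,\infty)$. Then (3) has a solution on $[0,\infty)$ for all $u_0\in B$ and $f\in B^*$.*

**Corollary 1.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. The statement of Theorem 2 holds with $B=L^p(\mu)$ if and only if $p=2$ or $\mu$ is purely atomic.*

**Corollary 2.** *Let $A=\Phi'$ and $u_0$ be as in Theorem 1, let $f=0$, and let $\alpha$ be continuous. Run (2) from $x_0=u_0$ with $\varepsilon_n=\varepsilon$ and $\alpha_n=\alpha(n\varepsilon)$. Let $\xi^\varepsilon$ be the polygon with $\xi^\varepsilon(n\varepsilon)=Jx_n$. Then there are no $T>0$ and sequence $\varepsilon\to0$ for which $\xi^\varepsilon(t)$ converges in norm at every $t\in[0,T]$.*

Let $N_\Omega(u)$ denote the normal cone to a convex set $\Omega$ at $u\in\Omega$.

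**Corollary 3.** *Under assumptions 1–3 of Theorem 1 there is a decreasing family $\Omega(t)$, $0\le t\le1$, of bounded closed convex sets with nonempty interiors, Lipschitz in the Hausdorff distance, such that $u_0\in\Omega(0)$ and the problem*

$$\frac{d}{dt}Ju(t)+N_{\Omega(t)}(u(t))\ni0,\qquad u(t)\in\Omega(t),\qquad u(0)=u_0,\tag{4}$$

*has no solution with $Ju$ absolutely continuous on any interval $[0,T]$.*

The idea of Theorem 1 is as follows. We split the measure space into pieces $X_k$. On $X_k$ the function $Ju$ is a constant $\tau_k$ plus a Gaussian oscillation, which is described by a vector $a_k\in\ell^2$. For $p\neq2$, the response of $u$ to this oscillation depends on $\tau_k$. By changing the constants $\tau_k$ linearly in time, we make the oscillation pass from $X_{k+1}$ to $X_k$ with amplification, near a time $t_k\downarrow0$. It keeps its direction and dominates the oscillation that was initially on $X_k$. A solution would therefore contain a vector of $\ell^2$ whose tails do not tend to zero.

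Producing a vector that cannot belong to the space is the classical ending of counterexamples to Peano's theorem [12, 13]. The Gaussian embedding of $\ell^2$ into $L^q$ is also classical. The new point is that a convex potential can carry out the amplification.

## 3. Auxiliary lemmas

Let $H=\ell^2$, with norm $|\cdot|$, scalar product $(\cdot,\cdot)$ and basis $e_1,e_2,\dots$. Let $P_k$ be the orthogonal projection onto the closed span of $\{e_j:j>k\}$.

Let $g,g_1,g_2,\dots$ be independent standard Gaussian variables and put $\gamma=\|g\|_q$. For $a\in H$, $u\in L^p$, $\tau\in\mathbb R$ and $r\ge0$ define

$$Ga=\sum_ja_jg_j,\qquad U(u)=(\mathbb E\,ug_j)_{j\ge1},\qquad F(\tau,r)=\mathbb E\,[\beta(\tau+rg)g].$$

**Lemma 1.** (i) *$\|Ga\|_q=\gamma|a|$ and $|U(u)|\le\gamma\|u\|_p$.*

(ii) *$U(\beta(\tau+Ga))=F(\tau,|a|)\,a/|a|$ if $a\ne0$, and this vector is zero if $a=0$.*

(iii) *$F(\tau,r)$ is nondecreasing in $r$. With a constant $C=C(q)$,*

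$$C^{-1}r(|\tau|+r)^{q-2}\le F(\tau,r)\le Cr(|\tau|+r)^{q-2}\qquad(r>0).\tag{5}$$

*Proof.* The variable $Ga$ has the law of $|a|g$, and $(U(u),a)=\mathbb E\,uGa$. This gives (i).

If $b\perp a$, then $Gb$ has mean zero and is independent of $Ga$. Hence the vector in (ii) is parallel to $a$. Its scalar product with $a/|a|$ is $F(\tau,|a|)$.

By symmetry,

$$2F(\tau,r)=\mathbb E\,|g|\big[\beta(\tau+r|g|)-\beta(\tau-r|g|)\big],$$

which is nondecreasing in $r$. For $x>0$, the difference

$$\beta(\tau+x)-\beta(\tau-x)=(q-1)\int_{\tau-x}^{\tau+x}|t|^{q-2}dt$$

lies between two positive multiples of $x(|\tau|+x)^{q-2}$. The ratio $(|\tau|+r|g|)/(|\tau|+r)$ lies between $\min\{1,|g|\}$ and $\max\{1,|g|\}$. Since $g^2$ and $|g|^q$ are integrable, (5) follows. □

The next lemma provides a convex "switch". Let $\Theta$ be the convolution of $x_+=\max\{x,0\}$ with an even smooth probability density supported in $[-\frac12,\frac12]$. Then $\Theta$ is convex and nonnegative, and $0\le\Theta'\le1$. Also $\Theta(x)=0$ for $x\le-\frac12$, and $\Theta(x)=x$ for $x\ge\frac12$.

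For $0<d\le1$, $D\in H$ and $y\in\mathbb R$ put

$$\rho_d(D)=1+\sqrt{d^2+|D|^2},\qquad \Psi_d(D,y)=2y_++\Theta\big(\rho_d(D)-|y|\big).$$

**Lemma 2.** *The function $\Psi_d$ is nonnegative, convex and infinitely differentiable on $H\times\mathbb R$. Moreover:*

(i) *$0\le\partial_y\Psi_d\le2$, and $\nabla_D\Psi_d=\kappa D/\sqrt{d^2+|D|^2}$, where $\kappa=\Theta'(\rho_d(D)-|y|)\in[0,1]$;*

(ii) *$\kappa=1$ if $|y|\le\frac12$;*

(iii) *if $|D|\le1$, then $\kappa=0$ for $|y|\ge3$, and $\Psi_d=\partial_y\Psi_d=0$ for $y\le-3$;*

(iv) *$\|\Psi_d''\|\le C/d$ with an absolute constant $C$, and each derivative of $\Psi_1$ of order $n\ge1$ is bounded.*

*Proof.* The function $M(a,b)=b+\Theta(a-b)$ is convex and nondecreasing in each argument. Since $\Psi_d=y+M(\rho_d(D),|y|)$, the function $\Psi_d$ is convex.

For $|y|\le\frac12$ we have $\Psi_d=y+\rho_d(D)$. This proves (ii) and removes the apparent singularity at $y=0$. If $|D|\le1$, then $\rho_d(D)<\frac52$, which gives (iii).

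Statements (i) and (iv) follow from the chain rule. Indeed, $|\nabla\rho_d|\le1$ and $\|\rho_d''\|\le1/d$, and all derivatives of $\rho_1$ and $\Theta$ of positive order are bounded. □

**Lemma 3.** *There are no $k_1\ge1$ and nonzero vectors $z_k\in H$, $k\ge k_1$, such that*

$$z_k=b_ke_k+\chi_k\frac{z_{k+1}}{|z_{k+1}|},\qquad z_{k+1}\in P_kH,\qquad \chi_k\ge kb_k>0.\tag{6}$$

*Proof.* Put $n_k=z_k/|z_k|$. Then $P_kn_k=\varrho_kn_{k+1}$, where

$$\varrho_k=\chi_k(\chi_k^2+b_k^2)^{-1/2}\ge(1+k^{-2})^{-1/2}.$$

Hence, for every $j\ge k$,

$$|P_jn_k|=\varrho_k\varrho_{k+1}\cdots\varrho_j\ge\prod_{i\ge1}(1+i^{-2})^{-1/2}>0.$$

But $P_jn_k\to0$ as $j\to\infty$. □

## 4. Proof of Theorem 1

We first construct the example in a model space $L^p(X)$, for one particular initial point $u^0$. At the end we transfer it to $B$ and $u_0$.

*The parameters.* Put

$$t_k=2^{-k^2},\qquad w_k=t_k^{3/2},\qquad \sigma_k=2^{-k^{5/2}}.$$

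Call a sequence *negligible* if it is $O(t_k^N)$ for every $N$. Thus $\sigma_k$ is negligible. We write $t_k^{o(1)}$ for a positive factor whose logarithm is $o(k^2)$. Positive constants, powers of $k$, and the ratios $t_{k\pm1}/t_k$ and $\sigma_{k+1}/\sigma_k$ are such factors.

Define $c_k$, $t_k^*$, $S_k$ and $d_k$ by the following table, in which $b_k=c_k\sigma_k$.

| | $c_k$ | $t_k^*$ | $S_k$ | $d_k$ |
|---|---|---|---|---|
| $p<2$ $(q>2)$ | $t_k$ | $t_k$ | $b_k(c_kt_k)^{q-2}$ | $S_kt_k$ |
| $p>2$ $(q<2)$ | $\sigma_k$ | $t_{k-1}$ | $b_k(c_kw_k)^{q-2}$ | $1$ |

Finally, put

$$\mu_k=\frac{2kb_k}{b_{k+1}},\qquad K_k=\frac{d_kb_k}{S_kt_k^3}.\tag{7}$$

Then $\mu_k\ge1$ and $\mu_k=t_k^{o(1)}$. The sequence $S_k$ is negligible in both cases. So is $K_k$, because

$$\begin{aligned}
&K_k=\sigma_k/t_k,\qquad K_k/d_k=t_k^{1-2q}&&(p<2),\\
&K_k=(\sigma_kw_k)^{2-q}\,t_k^{-3}&&(p>2).
\end{aligned}\tag{8}$$

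Choose $k_0\ge3$ so that for all $k\geq k_0$

$$8w_k\le t_k,\qquad K_k\le w_kt_k,\qquad S_kt_k\le d_k\le1.\tag{9}$$

*The space and the initial point.* Let $X$ be the disjoint union of $X_0=(0,1)$ and of probability spaces $X_k$, $k\ge k_0$. Each $X_k$ is a copy of $\mathbb R^{\mathbb N}$ with the Gaussian product measure and coordinates $g_j$. Let $\zeta=1$ on one half of $X_0$ and $\zeta=-1$ on the other. Define

$$\xi^0=h\ \text{ on }X_0,\qquad \xi^0=-c_kt_k^*+b_kg_k\ \text{ on }X_k,\qquad u^0=\beta(\xi^0),$$

where $h>0$ is a constant. After increasing $k_0$, we may choose $h$ so that

$$\|\xi^0\|_q=1,\qquad \|u^0\|_{L^p(X\setminus X_0)}<\frac1{2\gamma}.\tag{10}$$

Then $\|u^0\|_p=1$, $Ju^0=\xi^0$, and $u^0\ne0$ almost everywhere.

*The functional.* Let $U_k(u)=U(u|_{X_k})$ and $c_*=h^{2-q}/(q-1)$. Define bounded linear maps on $L^p(X)$ by

$$v(u)=c_*\int_{X_0}u\zeta,\qquad \ell(u)=\int_{X_0}u\zeta+\sum_{k\ge k_0}c_k\int_{X_k}u,$$

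$$D_k(u)=P_k\big(\mu_k^{-1}U_{k+1}(u)-U_k(u)\big).$$

The quantity $v$ will serve as a clock. Put

$$\Phi(u)=\Theta\big(1+\ell(u^0)-\ell(u)\big)+\sum_{k\ge k_0}\Phi_k(u),\qquad \Phi_k(u)=K_k\Psi_{d_k}\Big(D_k(u),\frac{v(u)-t_k}{w_k}\Big).\tag{11}$$

Every term is convex and nonnegative, and $\Phi(u^0)\ge1$. Let $u$ be a large positive multiple of the indicator of $X_{k_0}$. Then $v(u)=0$, all $D_k(u)=0$, and every term of (11) vanishes by Lemma 2(iii). Thus $\min\Phi=0$.

We have $\Phi_k(0)=0$ and $\|D_k\|\le2\gamma$. Lemma 2(i) gives $\|\Phi_k'\|\le CK_k/w_k$, which is negligible. So the series converges, $\Phi$ is Lipschitz and continuously differentiable, and $A=\Phi'$ has bounded range.

If $p>2$, then $\|\Phi_k^{(n)}\|\le C_nK_kw_k^{-n}$, which is summable in $k$ for every $n\geq1$.

If $p<2$, then by (8) the bound $\|\Phi_k''\|\le CK_k/(d_kw_k^2)$ is a constant times a fixed power of $1/t_k$. The Hölder constant of order $\nu<1$ of $\Phi_k'$ is at most

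$$(2\sup\|\Phi_k'\|)^{1-\nu}(\sup\|\Phi_k''\|)^\nu,$$

which is again negligible. This proves (a).

*The equation in coordinates.* Suppose that $u$ solves (3) on $[0,T]$, with $f=0$ and $u(0)=u^0$. We are free to decrease $T$. From now on constants may depend on this solution, but not on $k$ or $t$.

Put $E(t)=\exp\int_0^t\alpha$ and $\eta=E\,Ju$. Then $\eta'=-E\,Au$, so $\eta$ is Lipschitz. By (1) and (10),

$$u(t)=\lambda(t)\beta(\eta(t)),\qquad \lambda(t)=1+O(t),\qquad E(t)=1+O(t).\tag{12}$$

Since $u$ is continuous, (10) and Lemma 1(i) allow us to assume that on $[0,T]$

$$|D_k(u(t))|\le1\ \text{ for all }k,\qquad |\ell(u(t))-\ell(u^0)|<\tfrac12,\qquad E,\lambda\ge\tfrac12.$$

In particular, the derivative of the first term of (11) is $-\ell$ along the solution.

Every value of $A$ is a multiple of $\zeta$ on $X_0$ and has the form $\tau+Ga$ on each $X_k$. Such functions form a closed subspace of $L^q(X)$. Therefore

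$$\eta(t)=h+\theta(t)\zeta\ \text{ on }X_0,\qquad \eta(t)=\tau_k(t)+Ga_k(t)\ \text{ on }X_k,$$

with Lipschitz functions $\theta$, $\tau_k$, $a_k$. Their initial values are $0$, $-c_kt_k^*$ and $b_ke_k$.

Write $v(t)$ and $D_k(t)$ for $v(u(t))$ and $D_k(u(t))$. Let $\kappa_k(t)$ be the factor of Lemma 2(i) for the $k$-th term of (11). The equation $\eta'=-E\,Au$ becomes

$$\theta'=E\Big(1-c_*\sum_k\frac{K_k}{w_k}\partial_y\Psi_{d_k}\Big),\qquad \tau_k'=Ec_k,\tag{13}$$

$$a_k'=\omega_kD_k-\mu_{k-1}^{-1}\omega_{k-1}D_{k-1},\qquad \omega_k=\frac{EK_k\kappa_k}{\sqrt{d_k^2+|D_k|^2}}\ge0.\tag{14}$$

For $k=k_0$ the term with index $k-1$ is absent.

*The clock.* By (12) and the choice of $c_*$,

$$v=\tfrac12\lambda c_*\big[\beta(h+\theta)-\beta(h-\theta)\big]=\lambda\big(\theta+O(\theta^2)\big).$$

In particular $v=O(t)$. By Lemma 2(iii) and (9), the $k$-th summand in (13) vanishes unless $t_k<2v$, and it is at most $2t_k$. So the sum is $O(t)$ and $\theta'=1+O(t)$. Consequently

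$$v(t)=t+O(t^2),\qquad \tau_k(t)=c_k\big(t-t_k^*+O(t^2)\big).\tag{15}$$

Decrease $T$ so that $t/2\le v(t)\le2t$. The intervals $I_k=[t_k-4w_k,t_k+4w_k]$ are disjoint, and they lie in $(0,T)$ for large $k$. Since $t_k^2=o(w_k)$, (15) and Lemma 2 show that for all large $k$

$$\omega_k=0\ \text{ on }[0,T]\setminus I_k,\qquad \kappa_k=1\ \text{ for }|t-t_k|\le w_k/4.\tag{16}$$

Only large $k$ are considered below. By (14) and (16), $a_k$ changes only on $I_k$ and on the later interval $I_{k-1}$. Let $z_k$ be its constant value between these two intervals. Since $D_k\in P_kH$, we have $z_k-b_ke_k\in P_kH$. Hence

$$z_{k+1}\in P_kH,\qquad |z_{k+1}|\ge b_{k+1}.\tag{17}$$

*The direction is preserved.* On $I_k$, equations (14) give

$$a_k=b_ke_k+x,\qquad a_{k+1}=z_{k+1}-x/\mu_k,\qquad x'=\omega_kD_k.$$

Here $x(t)\in P_kH$, and $x=0$ at the left endpoint of $I_k$. Put $m_j=F(\tau_j,|a_j|)/|a_j|\geq 0$, with $m_j=0$ if $a_j=0$. By Lemma 1(ii), $U_j(u)=\lambda m_ja_j$. Therefore

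$$D_k=\lambda\Big[\frac{m_{k+1}}{\mu_k}\Big(z_{k+1}-\frac{x}{\mu_k}\Big)-m_kx\Big].\tag{18}$$

Let $n=z_{k+1}/|z_{k+1}|$, and let $x^\perp$ be the component of $x$ orthogonal to $n$. Then

$$\frac{d}{dt}|x^\perp|^2=-2\omega_k\lambda\big(m_{k+1}\mu_k^{-2}+m_k\big)|x^\perp|^2\le0.$$

Thus $x^\perp=0$. We may write $x=\chi n$ and $D_k=\Delta n$ with scalar functions $\chi$ and $\Delta$.

*The amplification.* We claim that for large $k$ and $t\in I_k$,

$$\chi(t)\le kb_k\quad\Longrightarrow\quad\Delta(t)\ge S_kt_k.\tag{19}$$

Let $\chi\le kb_k$. By (7) and (17), $a_{k+1}$ is a positive multiple of $n$, of length at least $b_{k+1}/2$. If $\chi>0$, then $|a_k|\le2kb_k$ and $m_k\chi\le F(\tau_k,2kb_k)$. The last inequality is trivial if $\chi\le0$. So (18) and Lemma 1(iii) give

$$\Delta\ge\lambda\big[\mu_k^{-1}F(\tau_{k+1},b_{k+1}/2)-F(\tau_k,2kb_k)\big].\tag{20}$$

We estimate both terms by (5) and (15). Note that $kb_k=o(c_kw_k)$ and $b_{k+1}=o(c_{k+1}w_k)$.

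If $q>2$, then on $I_k$ we have $\tau_{k+1}=c_{k+1}t_k(1+o(1))$ and $\tau_k=O(c_kw_k)$. Hence

$$F(\tau_{k+1},b_{k+1}/2)\ge C^{-1}b_{k+1}(c_{k+1}t_k)^{q-2},\qquad F(\tau_k,2kb_k)\le Ckb_k(c_kw_k)^{q-2}.$$

If $q<2$, then on $I_k$ we have $\tau_{k+1}=O(c_{k+1}w_k)$ and $\tau_k=-c_kt_{k-1}(1+o(1))$. Hence

$$F(\tau_{k+1},b_{k+1}/2)\ge C^{-1}b_{k+1}(c_{k+1}w_k)^{q-2},\qquad F(\tau_k,2kb_k)\le Ckb_k(c_kt_{k-1})^{q-2}.$$

In both cases the lower bound equals $S_kt_k^{o(1)}$, and the upper bound equals $S_kt_k^{|q-2|/2+o(1)}$. We have $q\ne2$ and $\mu_k=t_k^{o(1)}$. So for large $k$ the right-hand side of (20) is at least $S_kt_k^{o(1)}$, and thus at least $S_kt_k$. This proves (19).

By (19), $\chi'=\omega_k\Delta\ge0$ almost everywhere on the part of $I_k$ where $\chi\le kb_k$. Therefore, once $\chi$ reaches $kb_k$, it cannot fall below this value on $I_k$.

Suppose that $\chi$ never reaches $kb_k$. Then it is nondecreasing on $I_k$. For $|t-t_k|\le w_k/4$, relations (9), (16) and (19) give

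$$\chi'=\frac{EK_k\Delta}{\sqrt{d_k^2+\Delta^2}}\ge\frac{K_kS_kt_k}{2\sqrt2\,d_k}=\frac{b_k}{2\sqrt2\,t_k^2}.$$

Integrating over this interval of length $w_k/2$, we obtain

$$\chi\ge \frac{b_k}{4\sqrt2\,t_k^{1/2}}>kb_k$$

for large $k$, a contradiction.

Thus the value $\chi_k$ of $\chi$ at the right endpoint of $I_k$ is at least $kb_k$. Together with (17), this says that the vectors $z_k$ satisfy (6) for all large $k$. Lemma 3 shows that the solution $u$ cannot exist. This proves (b) in the model space.

*Passage to $B$.* Replacing $\Phi(u)$ by $c^s\Phi(u/c)$, $c>0$, multiplies all solutions of (3) with $f=0$ by $c$. So we may assume that $\|u_0\|=1$.

Identify $Y$ with $L^p(0,1)$. Let $Y_0\subset Y$ consist of the functions which vanish wherever $u_0$ does. It is the range of a projection of norm one in $B$.

Division by $u_0$ maps $Y_0$ isometrically onto the $L^p$ space of the probability measure with density $|u_0|^p$. Division by $u^0$ does the same for $L^p(X)$ and the density $|u^0|^p$. Both measures are separable and atomless. Any two separable atomless probability measure algebras are isomorphic [15, §41]. Hence there are a linear isometry $V:L^p(X)\to B$ and an operator $Q:B\to L^p(X)$ such that

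$$Vu^0=u_0,\qquad QV=I,\qquad\|Q\|=1.$$

The functional $\Phi\circ Q$ has property (a), attains its minimum $0$, and is positive at $u_0$. Its gradient is $Q^*AQ$.

The operator $Q^*$ is an isometry. The definition of the duality mapping and the smoothness of $B$ give $J_BV=Q^*J$. Let $\tilde u$ solve (3) in $B$ with this gradient and $f=0$. Then

$$E(t)J_B\tilde u(t)=Q^*\xi^0-\int_0^tE\,Q^*AQ\tilde u$$

belongs to the range of $Q^*$. Write $J_B\tilde u=Q^*Ju$. Since $J_B$ is injective, $\tilde u=Vu$. Then $u$ solves the model problem, which is impossible. Theorem 1 is proved. □

## 5. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* The argument combines Minty's monotonicity method with the well-known weak sequential continuity of $\beta:\ell^q\to\ell^p$. The latter holds because $\beta$ is bounded and acts on each coordinate separately. We absorb $f$ into $A$.

Let $M\geq1$ bound $\|y+\alpha(t)\xi\|_*$ for $0\le t\le1$, $\|\xi-Ju_0\|_*\le1$ and $y\in AJ^{-1}\xi$. Put $T=1/M$. Consider the Euler polygons with step $T/n$:

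$$\xi_n'(t)=-y_n(t)-\alpha(\hat t)\xi_n(\hat t),\qquad y_n(t)\in Ax_n(t),\qquad x_n(t)=J^{-1}\xi_n(\hat t).$$

Here $\hat t$ is the last node not exceeding $t$, the function $y_n$ is constant between nodes, and $\xi_n(0)=Ju_0$. The polygons are $M$-Lipschitz on $[0,T]$. Along a subsequence:

- $\xi_n(t)\rightharpoonup\xi(t)$ for every $t$;
- $\|\xi_n(t)\|_*\to r(t)$ uniformly in $t$;
- $y_n\rightharpoonup y$ in $L^2(0,T;B^*)$.

It follows that $\xi'=-y-\alpha\xi$. The function $\psi=r^q-\|\xi\|_*^q$ is continuous and nonnegative, and $\psi(0)=0$. We show that $\psi=0$.

Let $r>0$ on a compact interval $I$. By (1), on $I$ we have $x_n(t)\rightharpoonup x(t)=r(t)^{s'-q}\beta(\xi(t))$, and $x$ is continuous. Put $W=r^{q-s'}$. Then, almost everywhere on $I$ and with a uniform $o(1)$,

$$\frac1q\frac d{dt}\|\xi_n\|_*^q=-W\langle y_n,x_n\rangle-\alpha r^q+o(1),\qquad \frac1q\frac d{dt}\|\xi\|_*^q=-W\langle y,x\rangle-\alpha\|\xi\|_*^q.\tag{21}$$

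Take step functions $\tilde x$ and $\tilde y$ with $\tilde y(t)\in A\tilde x(t)$. Monotonicity gives

$$\langle y_n,x_n\rangle\ge\langle y_n,\tilde x\rangle+\langle\tilde y,x_n-\tilde x\rangle.$$

Multiply by $W$, integrate, and let $n\to\infty$. Then let $\tilde x\to x$ uniformly. Since $A$ is bounded, we obtain

$$\liminf_n\int_IW\langle y_n,x_n\rangle\ge\int_IW\langle y,x\rangle.$$

By (21), $\psi$ is therefore nonincreasing on every interval where $r>0$. Since $\psi(0)=0$, and $\psi=0$ wherever $r=0$, we conclude that $\psi=0$.

Uniform convexity now gives $\xi_n(t)\to\xi(t)$ in norm. Hence $x_n(t)\to u(t)=J^{-1}\xi(t)$ in norm. For every pair $\tilde y\in A\tilde x$ and every interval $I\subset[0,T]$ it follows that

$$\int_I\langle y-\tilde y,u-\tilde x\rangle\ge0.$$

At every Lebesgue point of $y$, maximality of $A$ yields $y(t)\in Au(t)$. Thus $u$ is a solution on $[0,T]$.

Finally, fix $y_0\in A0$. Along any solution,

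$$\frac1{s'}\frac d{dt}\|\xi\|_*^{s'}=\langle\xi',u\rangle\le-\langle y_0,u\rangle\le\|y_0\|_*\|\xi\|_*^{s'-1}.$$

So $\|\xi(t)\|_*\le\|Ju_0\|_*+t\|y_0\|_*$. On each bounded time interval, the local construction can therefore be repeated with a fixed length $T$. This gives a solution on $[0,\infty)$. □

*Proof of Corollary 1.* If $p=2$ or $\mu$ is purely atomic, then $L^p(\mu)$ is isometric to some $\ell^p(\Gamma)$, and Theorem 2 applies.

Otherwise $\mu$ has an atomless part of finite positive measure, which carries a separable atomless sub-$\sigma$-algebra. Restriction to this part, followed by conditional expectation, is a projection of norm one onto an isometric copy of $L^p(0,1)$. Theorem 1 applies, and $\Phi'$ is bounded, everywhere defined and maximal monotone. □

*Proof of Corollary 2.* The range of $A$ is bounded, so the polygons are uniformly bounded and uniformly Lipschitz on $[0,T]$ for $\varepsilon\le1$. Suppose that they converge pointwise in norm to $\xi$. The continuity of $AJ^{-1}$ and dominated convergence give

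$$\xi(t)=Ju_0-\int_0^t(AJ^{-1}\xi+\alpha\xi).$$

This contradicts Theorem 1. □

*Proof of Corollary 3.* Take $\Phi$ from Theorem 1, a minimizer $u^*$ of $\Phi$, and a number $R>\max\{\|u_0\|,\|u^*\|\}$. Put

$$\Omega(t)=\{u:\ \|u\|\le R,\ \ \Phi(u)\le(1-t/2)\Phi(u_0)\}.$$

The point $u^*$ is interior to all these sets. If $t<t'$ and $u\in\Omega(t)$, then $u+(t'-t)(u^*-u)\in\Omega(t')$ by convexity. So the Hausdorff distance between $\Omega(t)$ and $\Omega(t')$ is at most $2R(t'-t)$.

Let $u$ solve (4). Since $Au_0\ne0$, we may decrease $T$ so that $\|u(t)\|<R$ and $\|Au(t)\|_*$ is bounded away from zero. Slater's condition holds at $u^*$, so the normal cone at $u(t)$ is contained in the ray spanned by $Au(t)$. Hence

$$(Ju)'=-\omega(t)Au,\qquad 0\le\omega\in L^1(0,T).$$

Put $\vartheta(t)=\int_0^t\omega$. The function $u$ is constant on every interval where $\vartheta$ is constant. Thus $u=\tilde u\circ\vartheta$, with $J\tilde u$ Lipschitz. Also $\vartheta(T)>0$, because $u_0\notin\Omega(T)$. By a change of variables, $\tilde u$ solves (3) on $[0,\vartheta(T)]$ with $\alpha=0$ and $f=0$. This contradicts Theorem 1. □

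**Remark 1.** For $p<2$ and $B=L^p(0,1)$, the order $\nu=1$ cannot be reached in Theorem 1(a). By (1), $J^{-1}$ is Lipschitz near each $\xi\ne0$ when $q>2$. So Picard's theorem gives a local solution for every locally Lipschitz $A$ and every $u_0\neq0$.

**Remark 2.** The functional in Theorem 1 cannot be quadratic. A bounded symmetric nonnegative linear operator has the form $A=L^*L$, where $L$ maps $B$ into a Hilbert space. For $\alpha=0$, the substitution $Ju=Ju_0+tf-L^*z$ reduces (3) to

$$z'=LJ^{-1}(Ju_0+tf-L^*z),\qquad z(0)=0.$$

The right-hand side is continuous, bounded on bounded sets, and dissipative in $z$. Such an equation in a Hilbert space has a solution [9, 10].

**Remark 3.** Nonexistence is not caused by instability of the stationary problem. Problem (3) with $A=\Phi'$ and $\alpha\equiv1$ is the same as (3) with $\alpha=0$ and the gradient of $\Phi+\|\cdot\|^s/s$. This functional is coercive and uniformly convex on bounded sets.

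**Remark 4.** Theorem 1 does not conflict with the convergence theorem of [4], which concerns the iterates (2) as $n\to\infty$. It shows that in $L^p(0,1)$, $p\neq2$, such a theorem cannot in general be obtained by comparing the iterates with the exact trajectory from the same initial point. We have not treated $u_0=0$ or nonsymmetric linear operators in $L^p(0,1)$. We also do not characterize all uniformly convex spaces in which (3) is always solvable.

## References

[1] Y. I. Alber, A continuous regularization of linear operator equations in Hilbert spaces, *Math. Notes* (1968).

[2] Y. I. Alber, Iterative regularization in Banach spaces, *Soviet Math. (Izv. VUZ)* **30** (1986), 1–8.

[3] Y. I. Alber, A new approach to the investigation of evolution differential equations in Banach spaces, *Nonlinear Anal.* **23** (1994), 1115–1134.

[4] Y. I. Alber, A. G. Kartsatos and E. Litsyn, Iterative solution of unstable variational inequalities on approximately given sets, *Abstr. Appl. Anal.* **1** (1996), 45–64.

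[5] Y. Alber and I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, Dordrecht, 2006.

[6] H. W. Alt and S. Luckhaus, Quasilinear elliptic-parabolic differential equations, *Math. Z.* **183** (1983), 311–341.

[7] M. Bounkhel and R. Al-Yusof, First and second order convex sweeping processes in reflexive smooth Banach spaces, *Set-Valued Var. Anal.* **18** (2010), 151–182.

[8] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[9] F. E. Browder, Non-linear equations of evolution, *Ann. of Math.* **80** (1964), 485–523.

[10] K. Deimling, *Ordinary Differential Equations in Banach Spaces*, Lecture Notes in Math. **596**, Springer, 1977.

[11] E. DiBenedetto and R. E. Showalter, Implicit degenerate evolution equations and applications, *SIAM J. Math. Anal.* **12** (1981), 731–751.

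[12] J. Dieudonné, Deux exemples singuliers d'équations différentielles, *Acta Sci. Math. (Szeged)* **12** (1950), 38–40.

[13] A. N. Godunov, Peano's theorem in Banach spaces, *Funct. Anal. Appl.* **9** (1975), 53–55.

[14] O. Grange and F. Mignot, Sur la résolution d'une équation et d'une inéquation paraboliques non linéaires, *J. Funct. Anal.* **11** (1972), 77–92.

[15] P. R. Halmos, *Measure Theory*, Van Nostrand, New York, 1950.

[16] Q. Jin and W. Wang, Dual gradient flow for solving linear ill-posed problems in Banach spaces, arXiv:2209.05682.

[17] Y. Kōmura, Nonlinear semi-groups in Hilbert space, *J. Math. Soc. Japan* **19** (1967), 493–507.

[18] R. H. Martin, Jr., A global existence theorem for autonomous differential equations in a Banach space, *Proc. Amer. Math. Soc.* **26** (1970), 307–314.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

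[20] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* **26** (1977), 347–374.
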